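# The stability threshold of greedy block sampling nonlinear Kaczmarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li and Tang proposed four greedy block nonlinear Kaczmarz methods and analysed them under the condition $2\eta\kappa^2<1$. Here $\eta<1/2$ is the tangential cone constant and $\kappa$ bounds the condition numbers of the Jacobian blocks. We show that the exact threshold is $\eta(\kappa+1/\kappa)=1$. Below it, the methods converge linearly whenever the Jacobian is uniformly nondegenerate. Above it, there is a smooth system on which all four, with suitable parameters and random tie-breaking, diverge in mean square, even if blocks with condition number above $\kappa$ are rejected.

We then show that greedy selection causes this instability on random data. Take $m=\beta\nu$ equations $g(a_i^Tx)=0$, with Gaussian $a_i\in\mathbb R^n$ and an odd increasing $g$ that has cone constant $\eta$ at the root. Let each block consist of the largest residuals of $\nu$ random groups of size $\beta$, where $\beta_0(\eta)\le\beta\le e^{\sqrt n}$, and put $\nu_c=n/(2\eta^2\ln\beta)$. The following statements hold with probability tending to one as $n\to\infty$. If $\nu_c\le\nu\le n$, then for a suitable smooth random $g$ the iterates from a distant start tend to infinity. If $\nu/\nu_c$ is at most a constant below $1-2\eta$ and $\beta$ exceeds a large power of $n$, they converge for each smooth $g$ and each fixed start of norm at most $e^n$. Uniformly sampled blocks converge for block sizes up to a constant fraction of $n$.

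## 1. Introduction

Let $f=(f_1,\dots,f_m)^T:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and suppose that the system

$$f(x)=0\tag{1}$$

has a solution $x_\star$. The nonlinear Kaczmarz method [2, 3] projects the current point onto the linearization of one equation. Its block version uses a set $\mathcal I_k$ of equations:

$$x_{k+1}=x_k-J_k^\dagger f_{\mathcal I_k}(x_k),\qquad J_k=f'_{\mathcal I_k}(x_k).\tag{2}$$

Building on the linear methods of [4], Zhang, Li and Tang [1] gave four greedy randomized ways of choosing $\mathcal I_k$, called MR-BSNK1, MD-BSNK1, MR-BSNK2 and MD-BSNK2. Their analysis assumes the tangential cone condition [5] with a constant $\eta<1/2$. It also makes a hypothesis that amounts to full row rank of the blocks together with $2\eta\kappa(J_k)^2<1$. The same hypothesis is used in [6], and we know of no weaker one for (2) under the cone condition. Much of the later work replaces the pseudoinverse by an averaged step [7, 8], and our negative results do not concern those methods. It is argued in [1] that a block step advances faster than a single-row step because the block contains the greedy index. The choice of the sample size and the block size is left open there.

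For inconsistent linear systems, ill-conditioned blocks are known to amplify the noise [9]. Goldshlager, Hu and Lin [10] showed that the resulting bias and variance can be arbitrarily large, and that uniform blocks behave well on Gaussian data. Greedy selection can also enlarge the convergence horizon [11], although it gains a logarithmic factor on consistent Gaussian systems [12]. In (2) the linearization error plays the role of the noise. It can be proportional to the current error, so amplifying it can cause divergence.

We first determine how far the hypothesis of [1] can be relaxed. The error does not increase if

$$\eta\big(\kappa(J_k)+1/\kappa(J_k)\big)\le1,$$

whatever the rank of the block. A uniform strict inequality gives linear convergence when the Jacobian is uniformly nondegenerate (Theorem 1). For every $\eta<1/2$, no larger bound on the condition numbers guarantees convergence in mean square for any of the four methods (Theorem 2).

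We then study MR-BSNK2 on the Gaussian systems of the abstract, with the cone condition imposed at the root. The selected rows all have a component of size about $\sqrt{2\ln\beta}$ along the error. This gives the block a squared condition number of about $1+2\nu\ln\beta/n$, which suggests instability near

$$\nu_c=\frac{n}{2\eta^2\ln\beta}.\tag{3}$$

Theorem 3 proves divergence for $\nu_c\le\nu\le n$, for a random $g$, a large $\beta$ and a distant start. It holds for all time on one fixed system, and it allows $m=O(n)$. Theorem 4 shows that $\nu_c$ is correct up to the factor $1-2\eta$ when $\beta$ is at least a large power of $n$. Both assume $\ln\beta\le\sqrt n$. Theorem 5 shows that uniform blocks converge for $\nu\le\gamma n$ with any fixed $\gamma<(1-2\eta)/(1+2\eta)$. Thus, however weak the nonlinearity, greedy selection can turn a convergent block method into a divergent one.

Section 2 collects notation and known results. Section 3 treats general systems. Section 4 introduces the Gaussian model, Section 5 analyses it, and Section 6 concludes.

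## 2. Preliminaries

### 2.1. Notation

We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean and spectral norms. The rows of $A$ indexed by $\mathcal I$ form $A_{\mathcal I}$. The ratio of the largest to the smallest nonzero singular value of $A$ is $\kappa(A)$, and $h_2(A)=\inf_{\|x\|=1}\|Ax\|$.

The matrix $G(x)$ is $f'(x)$ with its rows normalized. Gradients are assumed to be nonzero wherever they are normalized. We call $f$ *regular* if $\|f'(x)\|$ is bounded on $\mathbb R^n$, and $h_2(f'(x))$ and all $\|\nabla f_i(x)\|$ are bounded away from zero. Throughout, $0<\eta<1/2$.

### 2.2. Previous results

**Definition 1** ([1, 2]). The function $f$ satisfies the *cone condition* with constant $\eta$ if

$$|f_i(x)-f_i(y)-\nabla f_i(x)^T(x-y)|\le\eta\,|f_i(x)-f_i(y)|$$

for all $i\in[m]$ and $x,y\in\mathbb R^n$. It satisfies the condition *at the root* if this holds for $y=x_\star$.

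The convergence proofs in [1] use the condition only at the root. We now recall the four methods. Ties are not discussed in [1], and we break them uniformly at random.

> **Algorithm 1** ((MR/MD)-BSNK1 and (MR/MD)-BSNK2 [1]). For $k=0,1,\dots$:
>
> 1. Give equation $i$ the score $|f_i(x_k)|$ (rule MR) or $|f_i(x_k)|/\|\nabla f_i(x_k)\|$ (rule MD).
> 2. Choose $\mathcal I_k$ in one of two ways.
>    - *BSNK1.* Draw a uniformly random set $\tau\subseteq[m]$ of size $\beta$, and let $i_k$ have the largest score in $\tau$. Take $i_k$ and all indices outside $\tau$ whose score is at least that of $i_k$.
>    - *BSNK2.* Split $[m]$ uniformly at random into groups of sizes $\beta_1,\dots,\beta_\nu$. Take one index of largest score from each group.
> 3. Update by (2).

For $\bar\kappa\ge1$, the *$\bar\kappa$-guarded* version of a method replaces $\mathcal I_k$ by a single index of largest score whenever $\kappa(J_k)>\bar\kappa$.

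**Lemma 1** ([1, Lemma 6]). *Under the cone condition, the update (2) satisfies*

$$\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-\big(h_2^2(J_k^\dagger)-2\eta\|J_k^\dagger\|^2\big)\|f_{\mathcal I_k}(x_k)\|^2 .$$

The coefficient in parentheses is positive exactly when $J_k$ has full row rank and $2\eta\kappa(J_k)^2<1$. We also need the following standard facts.

**Lemma 2** (Kantorovich inequality [13]). *If $M$ is symmetric with eigenvalues in $[\lambda_1,\lambda_2]\subset(0,\infty)$, then for all $s$,*

$$2\sqrt{\lambda_1\lambda_2}\,\|s\|\,\|Ms\|\le(\lambda_1+\lambda_2)\,s^TMs .$$

**Lemma 3.**

(a) ([14, Corollary 5.35]) *Let $p\le q$. With probability at least $1-2e^{-u^2/2}$, all singular values of a $p\times q$ standard Gaussian matrix are within $\sqrt p+u$ of $\sqrt q$.*

(b) ([15]) *A standard Gaussian vector is at distance more than $u$ from a given set of Gaussian measure at least $1/2$ with probability at most $e^{-u^2/2}$. If $w$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb P(|v^Tw|>\epsilon\|v\|)\le2e^{-d\epsilon^2/2}$.*

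(c) (Vapnik's relative deviation bound [16], applied to halfspaces.) *Let $a_1,\dots,a_m$ be independent $N(0,I_n)$ vectors, where $m\ge n$, and let $p=\mathbb P(N(0,1)\ge c)$. With probability at least $1-4(2em/(n+1))^{n+1}e^{-mp/16}$, every unit vector $u$ satisfies $a_i^Tu\ge c$ for at least $mp/2$ indices $i$.*

## 3. Convergence analysis for general systems

### 3.1. A sufficient condition

**Lemma 4.** *Let $J\ne0$ have any shape and rank, let $\kappa=\kappa(J)$, and suppose that $\|s-Jv\|\le\eta\|s\|$. Then*

$$\|v-J^\dagger s\|^2\le\|v\|^2-\big(1-\eta(\kappa+1/\kappa)\big)\|J^\dagger s\|^2,\qquad \|J^\dagger s\|^2\ge\frac{1-\eta^2}{\|J\|^2}\|s\|^2 .$$

*Proof.* Let $\bar s$ be the orthogonal projection of $s$ onto the range of $J$. Since $Jv$ lies in that range,

$$\|\bar s-Jv\|^2+\|s-\bar s\|^2\le\eta^2\|s\|^2=\eta^2\|\bar s\|^2+\eta^2\|s-\bar s\|^2 .$$

Hence $\|\bar s-Jv\|\le\eta\|\bar s\|$ and $\|\bar s\|^2\ge(1-\eta^2)\|s\|^2$. The latter gives the second claim.

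Put $M=(JJ^T)^\dagger$. Then $\|J^\dagger s\|^2=\bar s^TM\bar s$ and $v^TJ^\dagger s=\bar s^TMJv$, so

$$\|v\|^2-\|v-J^\dagger s\|^2=\bar s^TM\bar s+2\bar s^TM(Jv-\bar s)\ge\bar s^TM\bar s-2\eta\|M\bar s\|\,\|\bar s\| .$$

Lemma 2, applied on the range of $J$, gives $2\|M\bar s\|\,\|\bar s\|\le(\kappa+1/\kappa)\,\bar s^TM\bar s$. ∎

Let $\mu_k=h_2(f'(x_k))$ for rule MR, and $\mu_k=\min_i\|\nabla f_i(x_k)\|\,h_2(G(x_k))$ for rule MD. Let $b_k=m/|\mathcal I_k|$ for BSNK1 and $b_k=\max_j\beta_j$ for BSNK2. If the guard replaces the block, let $b_k=m$.

**Theorem 1.** *Let $f$ satisfy the cone condition at the root with constant $\eta$. For each of the four methods, guarded or not, every step with $f(x_k)\neq0$ and $\theta_k:=\eta(\kappa(J_k)+1/\kappa(J_k))\le1$ satisfies*

$$\|x_{k+1}-x_\star\|^2\le\Big(1-(1-\theta_k)\,\frac{1-\eta}{1+\eta}\,\frac{\mu_k^2}{b_k\|J_k\|^2}\Big)\|x_k-x_\star\|^2 .\tag{4}$$

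*If $f$ is regular and $\eta(\bar\kappa+1/\bar\kappa)<1$, then every run with $\kappa(J_k)\le\bar\kappa$ for all $k$ converges linearly. This includes every run of a $\bar\kappa$-guarded method.*

*Proof.* A BSNK1 block consists of $|\mathcal I_k|$ largest scores, and a BSNK2 block contains the largest score of each group. In every case the block carries at least the fraction $1/b_k$ of the sum of all squared scores.

The cone condition gives $(1+\eta)|f_i(x_k)|\ge|\nabla f_i(x_k)^T(x_k-x_\star)|$ for all $i$. For both rules it follows that

$$\|f_{\mathcal I_k}(x_k)\|^2\ge\frac{\mu_k^2}{(1+\eta)^2b_k}\|x_k-x_\star\|^2 .$$

Lemma 4 with $J=J_k$, $s=f_{\mathcal I_k}(x_k)$ and $v=x_k-x_\star$ now gives (4). For regular $f$, the ratio $\mu_k^2/(b_k\|J_k\|^2)$ is bounded away from zero. ∎

**Remark 1.** The admissible condition numbers grow from order $\eta^{-1/2}$ to order $\eta^{-1}$. For $\eta=0.01$, Lemma 1 needs $\kappa<7.08$, while Theorem 1 allows $\kappa=99$. For a single row, Lemma 4 recovers the coefficient $1-2\eta$ of [2].

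### 3.2. Sharpness

We need functions that use almost the whole cone constant at prescribed points and still satisfy Definition 1 for all pairs of points. A logarithmic cutoff provides them.

**Lemma 5.** *Let $0<|c|<\eta$, $h>0$ and $t_k=t_0\rho^k$, where $t_0>0$ and $\rho>1$. There is a $\phi\in C^\infty(\mathbb R)$ that satisfies the cone condition with constant $\eta$ and*

$$\phi(0)=0,\quad|\phi(t)-t|\le h,\quad|\phi'(t)-1|\le|c|,\quad\phi(t_k)=t_k,\quad\phi'(t_k)=1+c\quad(k\ge0).$$

*Proof.* Choose $\delta\in(0,1)$ with $|c|(1+6\delta)\le\eta$. Decrease $h$ until the intervals $[t_k-h,t_k+h]$ are disjoint and avoid $0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, even, nonincreasing in $|r|$, equal to $1$ near $0$ and supported in $[-h,h]$, with $|r\chi'(r)|\le\delta$. A slowly decreasing function of $\ln|r|$ has these properties. Put

$$w(r)=r\chi(r),\qquad B(t)=\sum_kw(t-t_k),\qquad X(t)=\sum_k\chi(t-t_k),\qquad\phi(t)=t+cB(t).$$

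Then $-\delta\le X-\delta\le B'\le X\le1$, and only the cone condition remains to be checked.

Write $F[s,t]$ for the divided difference of a function $F$ at $s\ne t$. We have

$$w[s,t]=\chi(s)+\frac{t\,(\chi(t)-\chi(s))}{t-s}\le\chi(s)+\delta .$$

Indeed, the fraction is nonpositive if $|t|\ge|s|$ or $t=0$, and otherwise $|\chi(t)-\chi(s)|\le\delta|s-t|/|t|$. At most two terms contribute to $B[s,t]$, so

$$B[s,t]\le X(s)+2\delta\le B'(s)+3\delta .$$

Let $S=\phi[s,t]=1+cB[s,t]\ge1/2$. In the other direction,

$$B'(s)-B[s,t]\le1-B[s,t]=S-(1+c)B[s,t]\le S+2\delta .$$

Therefore $|\phi'(s)-S|\le|c|(S+3\delta)\le\eta S$, which is the cone condition. ∎

**Theorem 2.** *Let $\bar\kappa\ge1$ and $\eta(\bar\kappa+1/\bar\kappa)>1$. There are $n$ and $\rho>1$ with the following property. For every $\epsilon\in(0,1)$ there are a regular $C^\infty$ system on $\mathbb R^n$ satisfying the cone condition with constant $\eta$, a point $x_0\ne x_\star$, and parameters $\beta,\nu$ with $m=\beta\nu$ and $\beta_j=\beta$, such that each of the four methods, $\bar\kappa$-guarded or not, satisfies*

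$$\mathbb P\Big(\kappa(J_l)\le\bar\kappa\ \text{ for all } l<k,\ \text{ and }\ \|x_k-x_\star\|=\rho^k\|x_0-x_\star\|\Big)\ge(1-\epsilon)^k\qquad(k\ge0).$$

*In particular, $\mathbb E\|x_k-x_\star\|^2$ grows geometrically if $\epsilon<1-\rho^{-2}$.*

*Proof.* **Step 1: an expanding block.** Choose a rational $\eta_0<\eta$ and $\kappa_0\in(1,\bar\kappa)$ with $\eta_0(\kappa_0+1/\kappa_0)>1$. Take $n$ such that $(1-2\eta_0)n/2$ is an integer. Let $c\in\mathbb R^n$ have that many entries equal to $\eta_0$ and all others equal to $-\eta_0$.

For $z=\mathbf 1+2c$ we get $\mathbf 1^Tz=\|z\|^2=(1-4\eta_0^2)n$. So the angle $\vartheta$ between $\mathbf 1$ and $z$ is acute, with $\sin\vartheta=2\eta_0$. Let $v$ be the unit vector bisecting this angle, and let $K_0=I+(\kappa_0^2-1)vv^T$. Then

$$\frac{\mathbf 1^TK_0^{-1}z}{\|\mathbf 1\|\,\|z\|}=\kappa_0^{-2}\cos^2\frac\vartheta2-\sin^2\frac\vartheta2<0,$$

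because $\cot\frac\vartheta2+\tan\frac\vartheta2=1/\eta_0<\kappa_0+1/\kappa_0$. This value does not depend on $n$.

Let $K$ be $K_0$ with its diagonal entries replaced by $1$. The entries of $v$ are $O(n^{-1/2})$, so $\|K-K_0\|=O(1/n)$. Fix $n$ so large that $K$ is positive definite, $\mathbf 1^TK^{-1}z<0$, and $A=K^{1/2}$ has $\kappa(A)<\bar\kappa$. The rows $a_i^T$ of $A$ are unit vectors.

Put $x_0=A^{-1}(\mathbf 1+c)$ and $\tilde x=A^{-1}c$. Then

$$\|x_0\|^2-\|\tilde x\|^2=\mathbf 1^TK^{-1}z<0,$$

so $\rho=\|\tilde x\|/\|x_0\|>1$. Let $H$ be the Householder reflection with $Hx_0=\tilde x/\rho$.

**Step 2: the system.** Let $\phi_i$ be given by Lemma 5 for $c_i$, $t_0=1+c_i$ and some $h<1-2\eta_0$. Define

$$f_{j,i}(x)=\frac{\phi_i(a_i^TH^jx)}{1+c_i},\qquad j\in\{0,1\},\ i\in[n],$$

and repeat each equation $M$ times, so that $m=2nM$. This system is smooth and regular, satisfies the cone condition, and has the root $x_\star=0$.

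Consider the point $x^{(k)}=\rho^kH^kx_0$, and call the equations with $j\equiv k\pmod2$ *active*. For an active equation the argument of $\phi_i$ is $(1+c_i)\rho^k$. Its value is therefore $\rho^k$, its gradient is $H^ka_i$, and both of its scores equal $\rho^k$.

For an inactive equation the argument is $c_i\rho^{k-1}$. Its MR score is at most $(\eta_0\rho^k+h)/(1-\eta_0)<\rho^k$. By the cone condition, its MD score is at most $\eta_0\rho^k/(1-\eta)<\rho^k$.

Call a block *balanced* if it contains only active equations, contains each of the $n$ distinct ones, and their multiplicities differ by a factor of at most $\bar\kappa^2/\kappa(A)^2$. Such a block has condition number at most $\bar\kappa$. Its linearization has a unique solution, so (2) maps $x^{(k)}$ to

$$x^{(k)}-\rho^kH^kA^{-1}\mathbf 1=\rho^kH^k\tilde x=x^{(k+1)} .$$

**Step 3: sampling.** Let $\nu$ be a multiple of $2n$, and let $M=\beta\nu/(2n)$. Half of the equations are active.

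In BSNK1, the sample contains an active equation with probability at least $1-2^{-\beta}$. The block then consists of active equations, with multiplicities between $M-\beta=(1-2n/\nu)M$ and $M$.

In BSNK2, every group contains an active equation with probability at least $1-\nu2^{-\beta}$. Given this event, the block is by symmetry a uniformly random $\nu$-subset of the active equations. Each multiplicity then has mean $\nu/n$ and variance at most $\nu/n$, and Chebyshev's inequality applies.

Choose first $\nu$ and then $\beta$ large. At every $x^{(k)}$ the block is then balanced with probability at least $1-\epsilon$, for all four methods. The claim follows by induction on $k$. ∎

**Remark 2.** By Theorems 1 and 2, the guarded methods converge in mean square on all regular systems with cone constant $\eta$ if $\eta(\bar\kappa+1/\bar\kappa)<1$, and they do not if $\eta(\bar\kappa+1/\bar\kappa)>1$. Theorem 2 concerns the mean square error, which is the quantity bounded in [1]. It does not assert that typical runs diverge forever. Theorem 3 gives that stronger behaviour in another setting.

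**Remark 3.** We have used the factor $(1+\eta)^{-2}$ where [1, Lemma 4] states $(1+\eta^2)^{-1}$. The latter inequality is not valid in general, as Lemma 5 shows with $c$ close to $\eta$ and the points $t_0$ and $0$.

## 4. Gaussian systems

### 4.1. The model

An *$\eta$-link* is an odd $C^1$ function $g$ with $g'>0$ and $|g(t)-tg'(t)|\le\eta|g(t)|$ for all $t$. Let $A\in\mathbb R^{m\times n}$ have independent $N(0,1)$ entries and rows $a_i^T$. We consider

$$f_i(x)=g(a_i^Tx),\qquad i\in[m].\tag{5}$$

This system satisfies the cone condition at the root $x_\star=0$.

We run MR-BSNK2 with $\nu\le n$ groups of size $\beta$, so that $m=\beta\nu$. We write

$$T=\sqrt{2\ln\beta},\qquad\text{so that}\qquad\nu_c=\frac n{\eta^2T^2}.$$

Since $g$ is odd and increasing, each group contributes the row with the largest $|a_i^Tx_k|$. Almost surely any $n$ rows are linearly independent. For $\mathcal I=\mathcal I_k$, the update (2) therefore reads

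$$x_{k+1}=x_k-A_{\mathcal I}^\dagger s,\qquad s_i=\frac{g(a_i^Tx_k)}{g'(a_i^Tx_k)}\quad(i\in\mathcal I).\tag{6}$$

We have $|s_i-a_i^Tx_k|\le\eta|s_i|$, so Lemma 4 applies with $J=A_{\mathcal I}$. Moreover, for $i\in\mathcal I$,

$$\frac{|a_i^Tx_k|}{1+\eta}\le|s_i|\le\frac{|a_i^Tx_k|}{1-\eta},\qquad|a_i^Tx_{k+1}|=|a_i^Tx_k-s_i|\le\frac\eta{1-\eta}|a_i^Tx_k| .\tag{7}$$

### 4.2. A random link

Fix $\delta\in(0,1/30]$ with $1+10\delta<1/(1-\eta^2)$. Let $\xi$ be uniform on $[-\eta_2,-\eta_1]\cup[\eta_1,\eta_2]$, where $0<\eta_1<\eta_2<\eta$, and put $\zeta=\xi/(1+\xi)$. As $\eta_1\to\eta$, the variable $|\zeta-\mathbb E\zeta|$ tends uniformly to $\eta/(1-\eta^2)$. We can therefore fix $\eta_1,\eta_2$ so that always

$$|\zeta-\mathbb E\zeta|\ge(1+10\delta)\eta,\qquad\eta_1/2\le|\zeta|\le1 .\tag{8}$$

The variable $\zeta$ has a bounded density.

Call the intervals $[j,j+1)$, $j\ge0$, *cells*. Let $\psi_j$ be a smoothed tent function, compactly supported in $(j,j+1)$, with $|\psi_j'|\le1$. We choose it so that $|\psi_j'|=1$ on the cell outside a set $E_j$ of measure at most $2^{-j}$. With independent copies $\xi_j$ of $\xi$, define an odd $C^\infty$ function by

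$$g(t)=t+\sum_{j\ge j_0}\xi_j\psi_j(t)\qquad(t\ge0).\tag{9}$$

Then $|g'-1|\le\eta_2$. If $j_0\ge1$ is large enough, then for $t\ge j_0$,

$$|g(t)-tg'(t)|\le\eta_2(t+\tfrac12)\le\eta(t-\tfrac12)\le\eta g(t).$$

So every realization of $g$ is an $\eta$-link.

Put $E=\bigcup_{j\ge j_0}E_j$. For $t\in[j,j+1)\setminus E$ with $j\ge j_0$, we have $\psi_j'(t)^2=1$, and so

$$t-\frac{g(t)}{g'(t)}=\big(t-\psi_j(t)\psi_j'(t)\big)\,\frac{\xi_j\psi_j'(t)}{1+\xi_j\psi_j'(t)} .\tag{10}$$

The first factor is nonrandom and within $1/2$ of $t$. The second has the law of $\zeta$.

## 5. Convergence analysis for Gaussian systems

We begin with properties of $A$ that hold simultaneously for all points and all blocks. They let us follow the iteration for an unlimited time.

**Lemma 6.** *There is a $\beta_0=\beta_0(\eta)$ such that the following holds. Let $n\to\infty$ with $\beta_0\le\beta\le e^{\sqrt n}$ and $\nu_c\le\nu\le n$. Then, with probability tending to one:*

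(A1) *$\|a_i\|\le2\sqrt n$ for all $i$.*

(A2) *For every unit vector $u$, at least $m/10$ rows satisfy $|a_i^Tu|\ge1/2$, and at least $m\beta^{\delta-1}/2$ rows satisfy $|a_i^Tu|\ge(1-\delta)T$.*

(A3) *Every $A_{\mathcal I}$ with $|\mathcal I|=\nu$ has at most $r=4\nu\ln(e\beta)/(\delta^2n)$ singular values above $L=(1+2\delta)(\sqrt n+\sqrt\nu)$.*

(A4) *Let $|\mathcal I|=\nu$, let $p_l$ $(l\in\mathcal I)$ be the columns of $A_{\mathcal I}^\dagger$, and let $\mathcal I'\subseteq\mathcal I$ have at least $\nu/10$ elements. If $i\notin\mathcal I$, and $\ell$ is $a_i$ or $a_i\pm a_j$ with $j\ne i$, then $\max_{l\in\mathcal I'}|\ell^Tp_l|\ge m^{-12}$.*

*Proof.* We have $\nu\ge2n/\ln\beta\ge2\sqrt n$, and $m\ge5n$ if $\beta_0$ is large. Property (A1) follows from Lemma 3(a) and $m\le ne^{\sqrt n}$.

For (A2), apply Lemma 3(c) with $c=1/2$, where $p>0.3$, and with $c=(1-\delta)T$. In both cases $p\ge\beta^{\delta-1}$ if $\beta_0$ is large. Hence $mp\ge2n\beta^\delta/\ln\beta$, and the failure probability $4(2e\beta)^{n+1}e^{-mp/16}$ tends to zero.

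For (A3), let $F_{\mathcal I}$ be the Frobenius distance from $A_{\mathcal I}$ to the set of matrices of spectral norm at most $(1+\delta)(\sqrt n+\sqrt\nu)$. By Lemma 3(a), this set has Gaussian measure at least $1/2$. There are at most $(e\beta)^\nu$ blocks. By Lemma 3(b), all of them satisfy $F_{\mathcal I}^2\le4\nu\ln(e\beta)$ with probability at least $1-(e\beta)^{-\nu}$. Each singular value above $L$ contributes at least $\delta^2n$ to $F_{\mathcal I}^2$.

For (A4), condition on all rows other than $a_i$, and assume that they satisfy (A1). Then $(\ell^Tp_l)_{l\in\mathcal I}$ is Gaussian with covariance $(A_{\mathcal I}A_{\mathcal I}^T)^{-1}\succeq(2n)^{-2}I$. Its entries in $\mathcal I'$ are all below $m^{-12}$ in modulus with probability at most $(2nm^{-12})^{\nu/10}\le m^{-11\nu/10}$. There are at most $m^\nu\cdot2^\nu\cdot2m^2$ choices of $\mathcal I$, $\mathcal I'$ and $\ell$, so a union bound applies. ∎

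**Theorem 3.** *Let $g$ be the random link (9), independent of $A$, and let $\beta_0(\eta)$ be sufficiently large. Let $n\to\infty$ with*

$$\beta_0\le\beta\le e^{\sqrt n},\qquad\frac n{2\eta^2\ln\beta}\le\nu\le n,$$

*and let $x_0$ be nonrandom with $\|x_0\|\ge m^{16}$. Then, with probability tending to one, the MR-BSNK2 iterates for (5) satisfy*

$$\|x_k\|\ge(1+\delta)^k\,\|x_0\|/m\qquad\text{for all }k\ge0 .$$

*Proof.* Implied constants depend only on $\eta$. Put $R_k=(1+\delta)^k\|x_0\|/m$. Row $i$ is *heavy* at time $k$ if $|a_i^Tx_k|\ge R_k$. A cell is *used* at time $k$ if it contains $|a_j^Tx_l|$ for some $j\in[m]$ and $l<k$. Time $k$ is *good* if both of the following hold:

- (G1) $\|x_k\|\ge2R_k$.
- (G2) For every heavy row $i$, the number $|a_i^Tx_k|$ lies outside $E$, in an unused cell that contains no $|a_j^Tx_k|$ with $j\ne i$.

We show that all times are good with probability tending to one. The numbers $a_i^Tx_0$ are independent $N(0,\|x_0\|^2)$, so time $0$ is good with probability $1-O(m^2/\|x_0\|)$. Fix an $A$ for which this and Lemma 6 hold.

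Let $\mathcal F_k$ be generated by the random choices of steps $0,\dots,k-1$ and by the $\xi_j$ of the cells used at time $k$. Then $x_k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the $\xi_j$ of the unused cells are independent and have their original law. The block $\mathcal I=\mathcal I_k$ does not depend on them.

Suppose that time $k$ is good. By (6) and (10),

$$a_i^Tx_{k+1}=d_i\zeta_i\qquad\text{for all heavy }i\in\mathcal I.\tag{11}$$

Here $d_i$ is $\mathcal F_k$-measurable with $|d_i-a_i^Tx_k|\le1/2$. Given $\mathcal F_k$ and $\mathcal I$, the $\zeta_i$ are independent copies of $\zeta$, and they are independent of the $s_j$ of the rows that are not heavy.

By (A2), the rows with $|a_i^Tx_k|\ge\|x_k\|/2$ occupy at least $\nu/10$ groups. So $\mathcal I$ always contains at least $\nu/10$ such rows, and they are heavy by (G1). Applying (11), (8) and (A1) to one of them gives

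$$\|x_k\|/\|x_{k+1}\|=O(\sqrt n).\tag{12}$$

**Step 1: the norm usually grows.** Let

$$\mathcal I'=\{i\in\mathcal I:\ |a_i^Tx_k|\ge(1-\delta)T\|x_k\|\}.$$

These rows are heavy. If $|\mathcal I'|<(1-\delta)\nu$, then at least $\delta\nu$ groups contain no row of this size. By (A2), this has conditional probability at most

$$2^\nu\big(1-\beta^{\delta-1}/2\big)^{\delta\nu\beta}\le e^{-\nu},$$

provided $\beta_0$ is large. Condition on a block with $|\mathcal I'|\ge(1-\delta)\nu$.

For $i\in\mathcal I'$ we have $|d_i|\ge D:=(1-2\delta)T\|x_k\|$. Let $B$ have the rows $a_i^T/d_i$, $i\in\mathcal I'$. By (11), $Bx_{k+1}=(\zeta_i)_{i\in\mathcal I'}$. By (A3), $B$ has at most $r$ singular values above $L/D$. Let $Q$ be the orthogonal projector whose kernel is spanned by $\mathbf 1$ and the corresponding left singular vectors. For $\zeta^\circ=(\zeta_i-\mathbb E\zeta)_{i\in\mathcal I'}$ we get

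$$\|Q\zeta^\circ\|=\|QBx_{k+1}\|\le(L/D)\|x_{k+1}\| .$$

The projector $Q$ does not depend on the $\zeta_i$. Hence (8) gives

$$\|\zeta^\circ\|^2\ge(1+10\delta)^2\eta^2|\mathcal I'|,\qquad\mathbb E\|(I-Q)\zeta^\circ\|^2\le r+1 .$$

By Markov's inequality, $\|Q\zeta^\circ\|^2\ge(1-\delta)\|\zeta^\circ\|^2$ except with probability $O((r+1)/\nu)=O(n^{-1/2})$. When this inequality holds,

$$\frac{\|x_{k+1}\|}{\|x_k\|}\ge\frac{(1-2\delta)(1-\delta)(1+10\delta)}{1+2\delta}\cdot\frac{\eta T\sqrt\nu}{\sqrt n+\sqrt\nu}.$$

The assumption $\nu\ge\nu_c$ means $\sqrt{n/\nu}\le\eta T$. So the last factor is at least $\eta T/(\eta T+1)$, which exceeds $1-\delta$ if $\beta_0$ is large. The right side is then at least $(1-6\delta)(1+10\delta)\ge1+2\delta$.

Combining this with (12), at every good time we have, for large $n$,

$$\mathbb E\Big[\big(\|x_k\|/\|x_{k+1}\|\big)^{1/2}\,\Big|\,\mathcal F_k\Big]\le(1+2\delta)^{-1/2}+O(n^{-1/4})\le(1+\delta)^{-1/2}.$$

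Let $k_*$ be the first time that is not good. The process $(R_k/\|x_k\|)^{1/2}$, stopped at $k_*$, is a nonnegative supermartingale with initial value $m^{-1/2}$. By the maximal inequality,

$$\mathbb P\big(k_*<\infty\text{ and (G1) fails at }k_*\big)\le(2/m)^{1/2}.\tag{13}$$

**Step 2: the heavy rows stay in new cells.** Let time $k$ be good, and condition on $\mathcal F_k$ and on any block $\mathcal I$. By (7), a row of $\mathcal I$ that is not heavy at time $k$ is not heavy at time $k+1$.

Let $i$ be any other row, and let $\ell$ be $a_i$ or $a_i\pm a_j$ with $j\neq i$. We claim that some heavy $l\in\mathcal I$ has $|\ell^Tp_l|\ge m^{-12}$. If $\ell$ involves a row outside $\mathcal I$, this follows from (A4). Otherwise $i$ is a heavy row of $\mathcal I$, and $\ell^Tp_i=1$.

By (6),

$$x_{k+1}=(I-A_{\mathcal I}^\dagger A_{\mathcal I})x_k+\sum_{j\in\mathcal I}(a_j^Tx_k-s_j)\,p_j .$$

With the other terms fixed, $\ell^Tx_{k+1}$ is an affine function of $\zeta_l$ whose slope has modulus $|d_l\,\ell^Tp_l|\ge m^{-12}R_k/2$. So $\ell^Tx_{k+1}$ has a density bounded by $O(m^{12}/R_k)$.

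If row $i$ violates (G2) at time $k+1$, then one of two things happens. Either $|a_i^Tx_{k+1}|$ lies in the union of $E$ and the cells used at time $k+1$, which is an $\mathcal F_k$-measurable set of measure at most $m(k+1)+1$. Or $|(a_i\pm a_j)^Tx_{k+1}|\le1$ for some $j\ne i$ and some sign. Summing over $i$ and $k$ gives

$$\mathbb P\big(k_*<\infty\text{ and (G2) fails at }k_*\big)\le\sum_{k\ge0}O\Big(\frac{m^{14}(k+1)}{R_k}\Big)=O(1/m).$$

Together with (13), this shows that $k_*=\infty$ with probability tending to one. ∎

**Remark 4.** Taking $\beta=\beta_0$ gives $m=O(n)$. Replacing $g(t)$ by $hg(t/h)$ with a small $h$ allows a start of norm one.

Since $|g'-1|\le\eta$, the system also satisfies the full two-point condition of Definition 1 with constant $2\eta/(1-\eta)$. So divergence occurs under that condition for every positive cone constant. The system is regular, and the single-row maximum residual method converges on it by Theorem 1. Enlarging the greedy index to a block can therefore destroy convergence.

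Next we show that smaller blocks converge.

**Theorem 4.** *Let $\Lambda<1-2\eta$ and $\Gamma\ge0$. There is a constant $C=C(\eta,\Lambda,\Gamma)$ with the following property. Let $g$ be a nonrandom $\eta$-link with $|g(t)/g'(t)-t|\le\Gamma t^2$ for $|t|\le1$. Let*

$$n\ge C,\qquad n^C\le\beta\le e^{\sqrt n},\qquad\nu\le\Lambda\,\frac n{2\eta^2\ln\beta},$$

*and let $x_0$ be nonrandom with $\|x_0\|\le e^n$. Then the MR-BSNK2 iterates for (5) converge to $0$ with probability at least $1-1/n$.*

Every $C^2$ link has such a $\Gamma$, and every realization of (9) has $\Gamma=0$.

*Proof.* Suppose that no $C$ works. Then there is a sequence of instances with $x_0\ne0$, $n\to\infty$ and $\ln\beta/\ln n\to\infty$, each failing with probability more than $1/n$. After passing to a subsequence, $\nu T^2/n\to Y$, where $\eta^2Y<1-2\eta$. In particular $\nu=o(n)$.

Call a quantity *negligible* if it is smaller than every fixed power of $1/n$ for large $n$. We show that the failure probability is negligible, which is a contradiction. Property (A1) fails with negligible probability.

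Each block contains a row that maximizes $|a_i^Tx_k|$, and $A$ has full column rank. Hence $\|A_{\mathcal I}^\dagger s\|\ge c_A\|x_k\|$ for some $c_A>0$. It is therefore enough to show that, from some step on, Lemma 4 applies with its coefficient bounded away from zero.

If $Y=0$, apply Lemma 3(a) with $u^2=2\nu\ln(e\beta)+2\sqrt n=o(n)$ to all blocks. Up to a negligible probability, every block has condition number $1+o(1)$, which suffices because $2\eta<1$.

Now let $Y>0$, and put

$$\kappa=\sqrt{1+Y},\qquad c_0=\frac{\sqrt Y}{(1+\eta)\kappa^2},\qquad\alpha_0=\sqrt{1-c_0^2/2}.$$

The inequality $\eta^2Y<1-2\eta$ is equivalent to $\kappa\eta<1-\eta$. In particular $\eta(\kappa+1/\kappa)<1$. Fix $\alpha$ with

$$\max\{\alpha_0,\ \kappa\eta/(1-\eta)\}<\alpha<1 .$$

**Step 1: revealing the rows.** Define $T_0$ by $\mathbb P(|N(0,1)|\ge T_0)=n/\beta$, so that $T_0=(1+o(1))T$. Let

$$u_k=x_k/\|x_k\|,\qquad S_k=\{a\in\mathbb R^n:\ |a^Tu_k|\ge T_0\}.$$

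At step $k$ we reveal the groups and all rows in $S_k$ that are still hidden. We prove by induction on $k\le n^3$ that the following holds before step $k$, with a uniformly negligible failure probability per step:

$(\mathrm P_k)$ At most $2n^2k$ rows have been revealed. Each of them satisfies $\|a_i\|\le2\sqrt n$ and $|a_i^Tu_k|\le\alpha T$. For all $j<k$ we have $|u_j^Tu_k|\le\alpha$, and every group at step $j$ contained a row in $S_j$.

Assume $(\mathrm P_k)$. Then $x_0,\dots,x_k$ are functions of the revealed data. Given these data, the hidden rows are independent Gaussian vectors conditioned to avoid $U=S_0\cup\dots\cup S_{k-1}$.

Let $\pi$ denote the standard Gaussian measure. Then $\pi(U)\le n^4/\beta$ is negligible. A point of $S_j\cap S_k$ satisfies $|a^T(u_j\pm u_k)|\ge2T_0$ for one of the signs. Since $\|u_j\pm u_k\|^2\le2+2\alpha$,

$$\pi(S_j\cap S_k)\le4e^{-T_0^2/(1+\alpha)}=\beta^{-2/(1+\alpha)+o(1)} .$$

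So $\pi(U\cap S_k)/\pi(S_k)$ is negligible as well.

It follows that each hidden row lies in $S_k$ with probability $(1+o(1))n/\beta$. Up to a negligible probability, there are at most $2n^2$ new rows and every group contains one. Up to a negligible error in total variation, the new rows are independent with law $\pi(\,\cdot\mid S_k)$. We may thus write them as

$$a_i=y_iu_k+z_i,$$

where the $z_i$ are independent standard Gaussian vectors in $u_k^\perp$, independent of the $y_i$. Up to a negligible probability, all new rows satisfy $T_0\le|y_i|\le T_0+\sqrt{\ln n}$ and $\|a_i\|\le2\sqrt n$.

**Step 2: one iteration.** By $(\mathrm P_k)$, the old rows lie outside $S_k$. So the block $\mathcal I$ consists of new rows, and both $\mathcal I$ and $s$ are determined without the $z_i$.

Write $A_{\mathcal I}=yu_k^T+Z$ and $K=A_{\mathcal I}A_{\mathcal I}^T=yy^T+ZZ^T$. We have $\|y\|^2=(Y+o(1))n$. By Lemma 3(a), $\|ZZ^T-nI\|=o(n)$ up to a negligible probability. Hence

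$$\kappa(A_{\mathcal I})=\kappa+o(1),\qquad\|K\|=(\kappa^2+o(1))n .$$

Lemma 4 and (7) now give

$$\|x_{k+1}\|\le q\|x_k\|\tag{14}$$

for a constant $q<1$. The step lies in the row space of $A_{\mathcal I}$, so the Sherman–Morrison formula gives

$$\frac{\|x_{k+1}\|^2}{\|x_k\|^2}\ge1-y^TK^{-1}y=\frac1{1+y^T(ZZ^T)^{-1}y}=\kappa^{-2}+o(1).\tag{15}$$

The component of $x_{k+1}$ orthogonal to $u_k$ is $-Z^TK^{-1}s$. Its norm is at least

$$(1-o(1))\sqrt n\,\|s\|/\|K\|\ge(c_0-o(1))\|x_k\| .$$

Let $w$ be its direction. Together with (14), this yields

$$|v^Tu_{k+1}|\le\alpha_0|v^Tu_k|+|v^Tw|\qquad\text{for all }v\in\mathbb R^n.\tag{16}$$

A common rotation of the rows of $Z$ within $u_k^\perp$ preserves $K$, $s$ and the law of $Z$. So $w$ is uniform on the unit sphere of $u_k^\perp$, independently of the $u_j$ with $j\le k$ and of the revealed rows outside $\mathcal I$. We have $\ln n=o(T^2)$ and $T^2=o(n)$. By Lemma 3(b), up to a negligible probability, $|a_i^Tw|=o(T)$ for all these rows and $|u_j^Tw|=o(1)$ for all $j\le k$.

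Inequality (16) therefore gives $|u_j^Tu_{k+1}|\le\alpha$ for $j\le k$, and $|a_i^Tu_{k+1}|\le\alpha T$ for the revealed rows outside $\mathcal I$. For $i\in\mathcal I$, (7) and (15) give

$$|a_i^Tu_{k+1}|\le\Big(\frac{\kappa\eta}{1-\eta}+o(1)\Big)T\le\alpha T .$$

This proves $(\mathrm P_{k+1})$.

**Step 3: the remaining iterations.** By (14), $\|x_{n^3}\|\le e^nq^{n^3}$. For any block,

$$\|A_{\mathcal I}^\dagger\|_F^2=\sum_{i\in\mathcal I}\Delta_i^{-2},\tag{17}$$

where $\Delta_i$ is the distance from $a_i$ to the span of the other rows of the block. Each $\Delta_i^2$ has the $\chi^2_{n-\nu+1}$ law, so $\mathbb P(\Delta_i\le e^{-n^2})\le e^{-n^2}$. There are $e^{O(n)}$ blocks. Up to a negligible probability, all of them therefore have $\kappa(A_{\mathcal I})\le e^{2n^2}$.

If $\|x_k\|\le e^nq^{n^3}$, then (A1) and (7) give

$$|s_i-a_i^Tx_k|\le\Gamma|a_i^Tx_k|^2\le e^{-3n^2}|s_i| .$$

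Lemma 4 then applies with $e^{-3n^2}$ in place of $\eta$, and its coefficient is at least $1/2$. The iterates stay in this ball and converge to $0$. ∎

Finally we remove the greedy selection and keep everything else.

**Theorem 5.** *Let $0<\gamma<(1-2\eta)/(1+2\eta)$. There is a $c=c(\eta,\gamma)>0$ such that the following holds. Let $n\to\infty$ with $1\le\nu\le\gamma n$ and $m\ge5n$, and run (2) on (5) with independent uniformly random blocks of size $\nu$. With probability tending to one, the matrix $A$ is such that, for every $\eta$-link and every $x_0$,*

$$\mathbb E\big[\|x_k\|^2\,\big|\,A\big]\le(1-c\nu/n)^k\|x_0\|^2\qquad(k\ge0).$$

*Proof.* Fix $\gamma'$ with $\gamma<\gamma'<(1-2\eta)/(1+2\eta)$. Call a block *ordinary* if all its singular values lie in $[(1-\sqrt{\gamma'})\sqrt n,\ (1+\sqrt{\gamma'})\sqrt n]$. Its condition number $\kappa$ then satisfies

$$\eta(\kappa+1/\kappa)\le2\eta\,\frac{1+\gamma'}{1-\gamma'}<1 .$$

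Put $W_{\mathcal I}=0$ for ordinary blocks, and $W_{\mathcal I}=9\kappa(A_{\mathcal I})^2+\|A_{\mathcal I}\|^2$ otherwise. By (6) and (7), every block satisfies $\|x_{k+1}\|\le3\kappa(A_{\mathcal I})\|x_k\|$. Using Lemma 4 for the ordinary blocks, we obtain a constant $c_1\in(0,1)$ such that for all blocks

$$\|x_{k+1}\|^2\le\|x_k\|^2-\frac{c_1}n\|A_{\mathcal I}x_k\|^2+W_{\mathcal I}\|x_k\|^2 .\tag{18}$$

By Lemma 3(a), a fixed block fails to be ordinary with probability $e^{-\Omega(n)}$. By (17) and $n-\nu\ge(1-\gamma)n$, the moment $\mathbb EW_{\mathcal I}^2$ is polynomially bounded in $n$. The Cauchy–Schwarz inequality gives $\mathbb EW_{\mathcal I}=e^{-\Omega(n)}$. By Markov's inequality, the average of $W_{\mathcal I}$ over all blocks is $e^{-\Omega(n)}$ with probability tending to one.

By Lemma 3(a), we also have $h_2(A)\ge\sqrt m/2$ with probability tending to one. The average of $\|A_{\mathcal I}x_k\|^2$ is then $(\nu/m)\|Ax_k\|^2\ge\nu\|x_k\|^2/4$. Averaging (18) proves the claim with $c=c_1/8$. ∎

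**Remark 5.** Fix any $\eta\in(0,1/2)$, a $\gamma$ as in Theorem 5, and a constant $\beta\ge\beta_0$ with $2\eta^2\gamma\ln\beta>1$. For $\nu=\lfloor\gamma n\rfloor$, Theorems 3 and 5 apply to the same system and the same start. The greedy blocks then diverge, while uniform blocks of the same size converge at a rate independent of $n$. Table 1 summarizes the three theorems where they all apply.

**Table 1.** Behaviour, with probability tending to one, for the link (9) when $n^C\le\beta\le e^{\sqrt n}$ and $m^{16}\le\|x_0\|\le e^n$.

| Blocks | Block size | Behaviour |
|---|---|---|
| MR-BSNK2 | $\nu\le\Lambda\nu_c$, with $\Lambda<1-2\eta$ | $x_k\to0$ |
| MR-BSNK2 | $\nu_c\le\nu\le n$ | $\Vert x_k\Vert\to\infty$ |
| Uniform | $\nu\le\gamma n$, with $\gamma<(1-2\eta)/(1+2\eta)$ | $x_k\to0$ |

## 6. Concluding remarks

For regular systems, the hypothesis $2\eta\kappa^2<1$ of [1] can be relaxed to $\eta(\kappa+1/\kappa)<1$. Beyond this curve, each of the four greedy block methods can diverge in mean square. On Gaussian systems the maximum residual rule builds unstable blocks by itself. In the range of Table 1, the stable block size of MR-BSNK2 is $n/(2\eta^2\ln\beta)$ up to the factor $1-2\eta$. So the two parameters of the method cannot be chosen independently: larger groups require smaller blocks.

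Several questions remain open. We have not closed the gap between $(1-2\eta)\nu_c$ and $\nu_c$, and Theorem 4 is proved only when $\beta$ is a large power of $n$. The constant $\beta_0$ is very large for small $\eta$, so our theorems do not locate the instability at moderate problem sizes. The Gaussian thresholds for the maximum distance rule, for BSNK1 and for blocks with more than $n$ rows are not treated here.

## References

[1] Y. Zhang, H. Li, L. Tang, Greedy randomized sampling nonlinear Kaczmarz methods, arXiv:2209.06082 (2022).

[2] Q. Wang, W. Li, W. Bao, X. Gao, Nonlinear Kaczmarz algorithms and their convergence, J. Comput. Appl. Math. 399 (2022) 113720.

[3] R. Yuan, A. Lazaric, R. M. Gower, Sketched Newton–Raphson, SIAM J. Optim. 32 (2022) 1555–1583.

[4] Y. Zhang, H. Li, Block sampling Kaczmarz–Motzkin methods for consistent linear systems, arXiv:2011.06688 (2020).

[5] M. Hanke, A. Neubauer, O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math. 72 (1995) 21–37.

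[6] Y. Zhang, H. Li, Greedy capped nonlinear Kaczmarz methods, arXiv:2210.00653 (2022).

[7] Y. Lv, W. Bao, L. Xing, W. Li, A class of pseudoinverse-free greedy block nonlinear Kaczmarz methods for nonlinear systems of equations, arXiv:2304.13220 (2023).

[8] A. Xiao, J. Yin, On averaging block Kaczmarz methods for solving nonlinear systems of equations, arXiv:2307.15283 (2023).

[9] D. Needell, J. A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, Linear Algebra Appl. 441 (2014) 199–221.

[10] G. Goldshlager, J. Hu, L. Lin, Worth their weight: randomized and regularized block Kaczmarz algorithms without preprocessing, arXiv:2502.00882 (2025).

[11] J. Haddock, D. Needell, On Motzkin's method for inconsistent linear systems, BIT Numer. Math. 59 (2019) 387–401.

[12] J. Haddock, A. Ma, Greed works: an improved analysis of sampling Kaczmarz–Motzkin, arXiv:1912.03544 (2019).

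[13] W. Greub, W. Rheinboldt, On a generalization of an inequality of L. V. Kantorovich, Proc. Amer. Math. Soc. 10 (1959) 407–415.

[14] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027 (2010).

[15] M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, Providence, 2001.

[16] M. Anthony, J. Shawe-Taylor, A result of Vapnik with applications, Discrete Appl. Math. 47 (1993) 207–217.
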